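\documentclass[aps,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,bm}
\usepackage[mathscr]{eucal}
\newcommand{\id}{\openone}
\newcommand{\tr}{{\rm tr}\,}
\newcommand{\ket}[1]{|{#1}\rangle}
\newcommand{\bra}[1]{\langle{#1}|}
\newcommand{\mean}[1]{\langle{#1}\rangle}

\begin{document}
\title{Optimal classification of two pure states without quantum memory in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A learning machine with classical memory must measure its training set before it receives the system to be classified. For two unknown, equiprobable pure states of dimension $d$, with $n$ training copies of each, we find the optimal such machine and its exact error probability for all $d$ and $n$. One machine is optimal for every overlap of the two states, and no measurement with positive partial transpose between training set and data does better. The exact optimum was previously known for qubits, where it equals the optimum with quantum memory. For uniformly distributed pure states of fixed dimension, we also obtain the leading term of the optimal excess risk when the two class sizes grow in an arbitrary ratio. Finally, for uniformly distributed states with or without partial depolarization, we show that classical memory exactly matches quantum memory only for qubits with a balanced training set that is noiseless or has one copy per class.
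\end{abstract}

\maketitle

A device that learns from quantum examples can treat them in two ways. It can keep them intact until a question is asked, or it can measure them at once and keep a classical record. The second option is much cheaper, and the record can be consulted any number of times. It is therefore natural to ask how much accuracy this option gives up.

We study this question for binary classification. A training set (TS) contains $n_A$ copies of an unknown state $\ket{\psi_0}\in\mathbb C^d$ and $n_C$ copies of an unknown state $\ket{\psi_1}$. A data system is prepared in one of the two states, with equal probabilities, and has to be labeled. A \emph{programmable machine} may measure all the systems jointly. A \emph{learning machine} (LM) first measures the TS, and then measures the data system in a way that depends on the outcome.

Programmable machines~\cite{BH} are well understood. Hayashi, Horibe and Hashimoto~\cite{HHH} found their minimum error for uniformly distributed pure states in any dimension. Mixed qubit states and states of fixed overlap were treated in~\cite{SBCM,AH,FMG}. For LMs, Sent\'{\i}s, Calsamiglia, Mu\~noz-Tapia and Bagan~\cite{SCMB} proved that the programmable bound is attained for pure \emph{qubits} with $n_A=n_C=n$, for every $n$. They left higher dimensions and arbitrarily unbalanced training sets as open problems. Gu\c{t}\u{a} and Kot{\l}owski~\cite{GK} had earlier computed the asymptotic local minimax risk of LMs for qubits, with class sizes set by the prior probabilities. Later work found a gap between the two types of machine for coherent states~\cite{SGA}, and showed that under a non-signaling condition the gap closes as the number of data systems grows~\cite{MSW}; see~\cite{review} for a review. Separations in sample complexity that grow with $d$ are known for related tasks~\cite{ALL,LTHC,An}. To our knowledge, the optimal LM has not been determined for any $d>2$.

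Our main result is the optimal LM for pure states and balanced training sets, for all $d$ and $n$ and for every unitarily invariant prior. Its error is obtained from that of the programmable machine by multiplying the contribution of each symmetry sector $k=1,\dots,n$ by
\begin{equation}\label{eta}
\eta_k=\sqrt{\frac{(n+1)^2-k^2}{(n+d-1)^2-k^2}} .
\end{equation}
The theorem of~\cite{SCMB} is the case $d=2$, where all these factors equal one. The optimality holds among all measurements with positive partial transpose (PPT), so two-way classical communication between TS and data brings no gain.

We first prove this result and bound the memory that the machine needs. We then give the asymptotic excess risk for unbalanced training sets of uniformly distributed pure states. Last, for the uniform prior and depolarizing noise, we list all cases in which an LM attains the programmable bound. The longer calculations are in Sec.~Methods.

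\section*{Results}

\textbf{Programmable machines}. We follow the notation of~\cite{SCMB}. The two parts of the TS are $A$ and $C$, the data system is $B$, and $[\psi]=\ket\psi\bra\psi$. The symmetric subspace of $m$ systems has dimension $d_m=\binom{m+d-1}{d-1}$, and $d\ge2$ throughout. Put
\[
t=\sqrt{1-|\langle\psi_0|\psi_1\rangle|^2}.
\]
If the states were known, the minimum error would be $(1-t)/2$. The \emph{excess risk} $R$ of a machine is its average error minus the average of $(1-t)/2$.

A prior on $(\psi_0,\psi_1)$ is \emph{invariant} if it is unchanged when the same unitary acts on both states. Such a prior is specified by an arbitrary distribution of $t$. The \emph{uniform} prior, in which the states are independent and Haar distributed, gives $t$ the density $2(d-1)t^{2d-3}$. Let $\sigma_i$ be the average of $[\psi_0]^{\otimes n_A}_A\otimes[\psi_i]_B\otimes[\psi_1]^{\otimes n_C}_C$. A measurement $\{E_0,E_1\}$ has average error
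\begin{equation}\label{Pe}
P_{\rm e}=\tfrac12-\tfrac14\tr(MH),\qquad M=E_0-E_1,\quad H=\sigma_0-\sigma_1 .
\end{equation}
The minimum over all measurements is $P^{\rm opt}_{\rm e}=\frac12-\frac14\|H\|_1$.

Until further notice $n_A=n_C=n$ and the prior is invariant. We use Pieri's rule and Weyl's dimension formula~\cite{FH}. The latter gives, for the irreducible representation of ${\rm U}(d)$ with two rows of lengths $x\ge y$,
\begin{equation}\label{weyl}
\dim(x,y)=\frac{(x-y+1)\,(x+d-1)!\,(y+d-2)!}{(d-1)!\,(d-2)!\,(x+1)!\,y!}.
\end{equation}
The TS lies in $\mathscr H={\rm Sym}^n\otimes{\rm Sym}^n=\bigoplus_{j=0}^n\mathscr S_j$, where $\mathscr S_j$ has diagram $(n+j,n-j)$. Let $\Pi_j$ project on $\mathscr S_j$. Let $Q_k$ project on the isotypic component $(n+k,n+1-k)$ of $\mathscr H\otimes\mathbb C^d$; for qubits this is the sector of total spin $k-\frac12$. We abbreviate
\[
w_j=\dim(n+j,n-j),\quad v_k=\dim(n+k,n+1-k),\quad v'_k=\dim(n+k-1,n-k).
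\]
For $1\le k\le n$, Eq.~(\ref{weyl}) yields
\begin{equation}\label{dims}
\frac{v'_k}{v_k}=\eta_k^2,\qquad w_kw_{k-1}=\frac{4k^2-1}{4k^2}\,v_kv'_k .
\end{equation}

Write $(i\,l)$ for the swap of systems $i$ and $l$, and $\id_{AB}$, $\id_{BC}$ for the symmetrizers of $AB$ and $BC$. On $\mathscr H\otimes\mathbb C^d$ define
\[
K=\sum_{i\in A}(i\,B)-\sum_{l\in C}(l\,B)=(n+1)(\id_{AB}-\id_{BC}).
\]
The exchange of $A$ with $C$ anticommutes with $K$ and acts as a sign on each $\mathscr S_j$, so $\Pi_jK\Pi_j=0$. For $j<k$, the spaces $\mathscr S_j\otimes\mathbb C^d$ and $\mathscr S_k\otimes\mathbb C^d$ have a common irreducible component only if $j=k-1$. That component is $(n+k,n+1-k)$, and it occurs once in each. Hence
\begin{equation}\label{Kk}
K=\sum_{k=1}^nK_k,\qquad K_k=Q_kK=\Pi_kK\Pi_{k-1}+\Pi_{k-1}K\Pi_k,\qquad \tr Q_k=2v_k .
\end{equation}
In Sec.~Methods we check that
\begin{equation}\label{lambda}
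K_k^2=\lambda_k^2Q_k,\qquad \lambda_k=\sqrt{(n+1)^2-k^2}.
\end{equation}

The ranges of $\id_{AB}$ and $\id_{BC}$ each consist of one copy of $(n+k,n+1-k)$ for every $1\le k\le n+1$. By Schur's lemma, $\sigma_0=\sum_k\pi_kQ_k\id_{AB}/v_k$, where $\pi_k=\tr(Q_k\sigma_0)$ is a probability distribution. Exchanging $A$ with $C$ turns $\sigma_0$ into $\sigma_1$, because some unitary interchanges $[\psi_0]$ and $[\psi_1]$. Therefore
\begin{equation}\label{H}
H=\sum_{k=1}^n\frac{\pi_k}{(n+1)v_k}K_k,\qquad
P^{\rm opt}_{\rm e}=\frac12-\frac1{2(n+1)}\sum_{k=1}^n\pi_k\lambda_k .
\end{equation}
This is the known programmable bound~\cite{HHH,AH,FMG}. For the uniform prior, $\pi_k=v_k/(d_nd_{n+1})$. For a fixed value of $t$ the weights do not depend on $d$ (see Sec.~Methods):
\begin{equation}\label{pik}
\pi_k(t)=\frac{2\,n!\,(n+1)!}{(n+k+1)!\,(n+1-k)!}\sum_{l=0}^{k-1}\frac{(k+l)!}{l!^2\,(k-1-l)!}\,(1-t^2)^l\,t^{2(n-l)} .
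\end{equation}

\medskip
\textbf{Learning machines}. An LM consists of a POVM $\{L_\mu\}$ on the TS and, for each outcome, a measurement $\{D_\mu,\id-D_\mu\}$ on $B$:
\[
E_0=\sum_\mu L_\mu\otimes D_\mu,\qquad E_1=\sum_\mu L_\mu\otimes(\id-D_\mu).
\]
The sums may be integrals. A measurement is PPT if the partial transposes $E_0^{T_B}$ and $E_1^{T_B}$ are positive. This class contains all LMs, and all protocols made of local operations and classical communication between $AC$ and $B$.

Fix orthonormal vectors $\ket\uparrow,\ket\downarrow\in\mathbb C^d$ and regard their span as a qubit. The vectors of $\mathscr S_j$ built from this qubit form a multiplet $\ket{j,m}$ of spin $j$. Put $\bm V=\bm J^A-\bm J^C$, the difference of the spins of $A$ and $C$. With a suitable choice of phases (see Sec.~Methods),
\begin{equation}\label{g}
g_k\equiv\bra{k,0}V_z\ket{k-1,0}=\frac{k\,\lambda_k}{\sqrt{4k^2-1}} .
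\end{equation}
Our machine has outcomes $u\in{\rm U}(d)$, with Haar measure $du$. Writing $U=u^{\otimes2n}$, it is
\begin{equation}\label{machine}
L_u=U[\phi]U^\dagger,\qquad D_u=u[\uparrow]u^\dagger,\qquad \ket\phi=\sum_{j=0}^n\sqrt{w_j}\,\ket{j,0}.
\end{equation}
The $\mathscr S_j$ are inequivalent, so Schur's lemma gives $\int du\,L_u=\sum_j\Pi_j$, as required. For $d=2$, $\ket\phi$ is the seed introduced in~\cite{SCMB}.

\medskip
\textbf{Optimality in every dimension}. We can now state the main result.

\medskip\noindent
\textbf{Theorem 1.} \emph{Let $d\ge2$ and $n_A=n_C=n\ge1$. For every invariant prior on pairs of pure states, the machine~(\ref{machine}) minimizes the error among all PPT measurements, and in particular among all LMs. The minimum is}
\begin{equation}\label{main}
P^{\rm LM}_{\rm e}=\frac12-\frac1{2(n+1)}\sum_{k=1}^n\pi_k\lambda_k\eta_k
=\frac12-\frac1{2(n+1)}\sum_{k=1}^n\pi_k\,\frac{(n+1)^2-k^2}{\sqrt{(n+d-1)^2-k^2}} .
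\end{equation}

The proof bounds each $\tr(MK_k)$ separately, and then shows that one machine saturates all the bounds. As in the theory of data hiding~\cite{hiding}, we start from the fact that a PPT measurement has $-\id\le M^{T_B}\le\id$. Thus
\[
|\tr(MK_k)|=|\tr(M^{T_B}K_k^{T_B})|\le\|K_k^{T_B}\|_1 .
\]
The operator $\Pi_kK^{T_B}\Pi_{k-1}$ intertwines the actions of $U\otimes\bar u$ on $\mathscr S_{k-1}\otimes\overline{\mathbb C^d}$ and $\mathscr S_k\otimes\overline{\mathbb C^d}$. The components of $\mathscr S_j\otimes\overline{\mathbb C^d}$ are obtained by lowering one entry of the highest weight $(n+j,n-j,0,\dots,0)$ by one, and each occurs once. The only component common to $j=k-1$ and $j=k$ is $(n+k-1,n-k)$. Hence $K_k^{T_B}$ has rank at most $2v'_k$. Partial transposition preserves the Hilbert--Schmidt norm, which is $\sqrt{2v_k}\,\lambda_k$ by~(\ref{Kk}) and~(\ref{lambda}). The Schwarz inequality now gives
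\begin{equation}\label{ppt}
|\tr(MK_k)|\le2\sqrt{v_kv'_k}\,\lambda_k=\eta_k\|K_k\|_1 .
\end{equation}

For the machine~(\ref{machine}), invariance of $K_k$ gives $\tr(MK_k)=\tr\{K_k\,[\phi]\otimes(2[\uparrow]-\id)\}$. We have ${\rm tr}_BK=0$ and ${\rm tr}_B(K[\uparrow]_B)=\sum_{i\in A}[\uparrow]_i-\sum_{l\in C}[\uparrow]_l$. The last operator acts as $V_z$ on the vectors $\ket{j,0}$. Using~(\ref{Kk}), (\ref{g}) and~(\ref{dims}),
\[
\tr(MK_k)=4\sqrt{w_kw_{k-1}}\;g_k=2\sqrt{v_kv'_k}\,\lambda_k .
\]
So~(\ref{ppt}) is saturated for all $k$ at once. The coefficients of $H$ in~(\ref{H}) are nonnegative, and substitution in~(\ref{Pe}) completes the proof. \hfill$\square$

\medskip
The machine is unitarily invariant and does not use the value of $t$. Its error on \emph{each} pair of states is therefore given by~(\ref{main}) with the weights~(\ref{pik}). Since a worst-case error is at least an average error, it is also minimax among PPT measurements for every fixed $t$, even against competitors that know $t$.

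For $n=1$, Eqs.~(\ref{H}) and~(\ref{main}) read
\[
P^{\rm opt}_{\rm e}=\frac12-\frac{t^2}{2\sqrt3},\qquad P^{\rm LM}_{\rm e}=\frac12-\frac{t^2}{2\sqrt{d^2-1}} .
\]
For fixed $t$ and $n\to\infty$, the ratio $k/n$ converges in probability to $\sqrt{1-t^2}$ (see Sec.~Methods). If at the same time $n/d\to\alpha\in(0,\infty)$, bounded convergence in~(\ref{main}) gives the learning curve
\begin{equation}\label{curve}
P^{\rm LM}_{\rm e}\longrightarrow\frac12-\frac{\alpha t^2}{2\sqrt{1+2\alpha+\alpha^2t^2}},
\end{equation}
whereas $P^{\rm opt}_{\rm e}\to(1-t)/2$ for every $\alpha$.

\medskip
\textbf{Memory of the LM}. The measurement on $B$ depends on $u$ only through $[\chi]=u[\uparrow]u^\dagger$. We may thus replace $[\phi]$ by its average $\Omega$ over the stabilizer ${\rm U}(1)\times{\rm U}(d-1)$ of $[\uparrow]$. By Schur--Weyl duality for this subgroup, $\Omega$ is a linear combination of permutations multiplied by tensor products of $[\uparrow]$ and $\id-[\uparrow]$. Hence $U\Omega U^\dagger$ and $U\Omega U^\dagger\otimes[\chi]$ are polynomials of degree at most $2n+1$ in the entries of $[\chi]$.

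The real polynomial functions of this kind form a space of dimension $d_{2n+1}^2$ that contains the constants. By Carath\'eodory's theorem, their Haar averages are reproduced by a probability distribution on at most $d_{2n+1}^2$ points. This gives a finite LM with the same $E_0$ and $E_1$. Since $d_{2n+1}\le(2n+2)^{d-1}$, a memory of $\lceil2(d-1)\log_2(2n+2)\rceil$ bits suffices.

\medskip
\textbf{Unbalanced training sets}. If $n_A\ne n_C$, the exchange symmetry behind~(\ref{Kk}) is lost. The leading term of the excess risk can still be found.

\medskip\noindent
\textbf{Theorem 2.} \emph{Fix $d\ge2$ and take pure states with the uniform prior. As $\min(n_A,n_C)\to\infty$, with no restriction on $n_A/n_C$, the minimum excess risk of an LM is}
\begin{equation}\label{unbal}
R^{\rm LM}=\frac{\kappa_d}2\left(\frac1{n_A}+\frac1{n_C}\right)-\frac{2d-5}8\left|\frac1{n_A}-\frac1{n_C}\right|+o\!\left(\frac1{n_A}+\frac1{n_C}\right),
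\qquad \kappa_d=\frac{(d-1)(2d^2-4d+1)}{(2d-1)(2d-3)} .
\end{equation}

The lower bound and a machine that attains it are given in Sec.~Methods. For qubits the programmable machine has $R^{\rm opt}\simeq\frac16(1/n_A+1/n_C)$~\cite{SCMB}, while~(\ref{unbal}) becomes
\[
R^{\rm LM}\simeq\frac16\left(\frac1{n_A}+\frac1{n_C}\right)+\frac18\left|\frac1{n_A}-\frac1{n_C}\right| .
\]
The two agree to leading order if and only if $n_A/n_C\to1$. This includes the fluctuations of order $\sqrt n$ considered in~\cite{SCMB}.

For balanced sets in dimension $d$ we get $R^{\rm LM}\simeq\kappa_d/n$, to be compared with $R^{\rm opt}\simeq(d-1)^2/[(2d-1)(2d-3)n]$ (see Sec.~Methods). The ratio is $1$ for qubits and $7/2$ for qutrits, and it grows as $2d$.

\medskip
\textbf{Noise and the cases of equality}. Suppose now that the training and data systems are all depolarized, so that $[\psi_i]$ is replaced by $\rho_i=r[\psi_i]+(1-r)\id/d$, with $0<r\le1$ fixed.

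\medskip\noindent
\textbf{Theorem 3.} \emph{Take the uniform prior and $n_A,n_C\ge1$. An LM attains the programmable bound if $d=2$, $n_A=n_C=n$, and either $r=1$ or $n=1$. In every other case the minimum error of PPT measurements, and hence that of LMs, is strictly above this bound.}

\medskip
The two cases of equality are those found in~\cite{SCMB}. The converse, proved in Sec.~Methods, shows that there are no others. In particular, the small gap observed numerically in~\cite{SCMB} for a few noisy qubits is present for every $n\ge2$ and $0<r<1$.

\section*{Discussion}

For pure states and balanced training sets, the cost of having no quantum memory is given exactly by the factors~(\ref{eta}). Each is the square root of a ratio of two dimensions: those of the diagrams obtained by removing a box from, and by adding a box to, two neighboring diagrams of the TS. The two results differ by a column of height two. For ${\rm SU}(2)$ such a column is the trivial representation, which explains why classical memory is enough for qubits. For $d>2$ it increases the dimension and the factors fall below one.

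The imbalance term in~(\ref{unbal}) is the sum of two effects, both visible in the proof. The first comes from a commutator between the observables that locate the best measurement within the plane of the two states, and it contributes $+1/8$ in every dimension. The second comes from the freedom to assign the other $d-2$ directions to the less well known class, and it contributes $-(d-2)/4$.

We have not found the exact finite-size optimum for general unbalanced or noisy training sets. Our lower bound in Theorem~2 covers LMs only, and its extension to PPT measurements is open. Unequal label probabilities and more than two classes are also not treated here.

\section*{Methods}

\subsection*{Derivation of Eqs.~(\ref{lambda}), (\ref{pik}) and~(\ref{g})}

The highest weight vectors of a two-row diagram involve only two basis vectors of $\mathbb C^d$, and $K$ is a combination of permutations. As in~\cite{HHH}, it is thus enough to prove~(\ref{lambda}) for qubits. Let $\bm\tau$ be the Pauli matrices of $B$, and let $\bm J=\bm J^A+\bm J^C$. Then $K=\bm V\cdot\bm\tau$, $\bm V\times\bm V=i\bm J$ and $\bm V^2=n(n+2)-\bm J^2$. Hence
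\[
K^2=\bm V^2-\bm J\cdot\bm\tau=n(n+2)+\tfrac34-(\bm J+\bm\tau/2)^2 .
\]
On total spin $k-\frac12$ this equals $(n+1)^2-k^2$.

Choose the phases of the multiplets successively so that all $g_k\ge0$. By the Wigner--Eckart theorem~\cite{Edmonds}, $|\bra{k,m}V_z\ket{k-1,m}|^2=g_k^2(1-m^2/k^2)$. For qubits $v_k=2k$, and the three components of $\bm V$ contribute equally to $\tr K_k^2$. Thus
\[
4k\lambda_k^2=\tr K_k^2=12\,g_k^2\sum_{m=-k}^k\left(1-\frac{m^2}{k^2}\right)=\frac{4(4k^2-1)}k\,g_k^2 ,
\]
which is~(\ref{g}).

Finally, $\pi_k(t)$ is the probability of total spin $k-\frac12$ in $\ket{\psi_0}^{\otimes(n+1)}\ket{\psi_1}^{\otimes n}$, with both states taken in one qubit and $\ket{\psi_0}=\ket\uparrow$. The second factor has $l$ spins up with probability $\binom nl(1-t^2)^lt^{2(n-l)}$. Different values of $l$ have different magnetic numbers, so they do not interfere. The squared Clebsch--Gordan coefficient~\cite{Edmonds} is
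\[
\frac{2\,(n+1)!\,(n-l)!\,(k+l)!}{(n+k+1)!\,(n+1-k)!\,l!\,(k-1-l)!}
\]
for $l<k$, and zero otherwise. Summing over $l$ gives~(\ref{pik}).

\subsection*{Moments of the exchange operator}

From now on we write $p=n_A$ and $q=n_C$, and assume without loss of generality that $p\ge q$. Let $\ket\Psi=\ket{\psi_0}^{\otimes p}\ket{\psi_1}^{\otimes q}$ and $T=\sum_{i\in A,\,l\in C}(i\,l)$. In the state $\Psi$, one swap has mean $1-t^2$. A product of two swaps has mean $1$, $1-t^2$ or $(1-t^2)^2$, according as they share two systems, one or none. Therefore
\begin{equation}\label{momT}
\bra\Psi T\ket\Psi=pq(1-t^2),\qquad {\rm Var}\,T=pq\,t^2\left[1+(p+q-1)(1-t^2)\right].
\end{equation}
In the fourth central moment, a term vanishes unless each of its four swaps shares a system with another. This moment is thus $O(p^2q^2(p+q)^2)$.

For the proof of Theorem 2, define
\[
a=\frac1{p+d},\quad b=\frac1{q+d},\quad\epsilon=a+b,\quad\delta=b-a,\qquad
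Z=\frac{(ap+bq)^2}4+\frac{a^2p+b^2q}2-ab\,T .
\]
We take $q\ge d$, and implied constants may depend on $d$. Since $\|T\|\le pq$, we have $\epsilon/4\le Z\le O(1)$. By~(\ref{momT}), the mean $z$ and the variance of $Z$ in the state $\Psi$ satisfy
\[
z=t^2(1-d\epsilon)+\frac\epsilon2+O(\epsilon^2),\qquad z\ge abpq\,t^2\ge\frac{t^2}4,\qquad {\rm Var}\,Z=t^2\left[(1-t^2)\epsilon+O(\epsilon^2)\right],
\]
and the fourth central moment is $O(\epsilon^2)$. Expand $\sqrt Z$ to second order about $z$. The remainder is at most a constant times $|Z-z|^3/z^{5/2}$, so for fixed $t>0$
\[
\bra\Psi\sqrt Z\ket\Psi=t+\epsilon\,\frac{1-(4d-1)t^2}{8t}+o(\epsilon).
\]
Uniformly in $t$, we also have $|\sqrt z-t|=O(\epsilon/t)$ and $0\le\sqrt z-\bra\Psi\sqrt Z\ket\Psi\le{\rm Var}\,Z/(2z^{3/2})=O(\epsilon/t)$. Under the uniform prior,
\begin{equation}\label{tmom}
\mathbb E\,t=\frac{2d-2}{2d-1},\qquad\mathbb E\,t^{-1}=\frac{2d-2}{2d-3},
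\end{equation}
so dominated convergence gives
\begin{equation}\label{sqrtZ}
\mathbb E\bra\Psi\sqrt Z\ket\Psi=\mathbb E\,t-\kappa_d\,\epsilon+o(\epsilon).
\end{equation}

We need one negative moment as well. By Chebyshev's inequality, the probability that $Z<z/2$ is at most $\min\{1,O(\epsilon/t^2)\}=O((\epsilon/t^2)^{3/4})$. Together with $Z\ge\epsilon/4$, this gives $\bra\Psi Z^{-3/4}\ket\Psi=O(t^{-3/2})$, and hence
\begin{equation}\label{negZ}
\mathbb E\bra\Psi Z^{-3/4}\ket\Psi=O(1).
\end{equation}

Equation~(\ref{momT}) also describes the distribution $\pi_k(t)$. For $(p,q)=(n+1,n)$, the operator $T$ equals $k^2-n-1$ on total spin $k-\frac12$. Thus $k^2/n^2\to1-t^2$ in probability, as used in~(\ref{curve}). Moreover, $\lambda_k^2/(n+1)^2$ has mean $nt^2/(n+1)$ and variance $t^2[2(1-t^2)/n+O(n^{-2})]$. The same expansion of the square root, applied to~(\ref{H}), gives $R^{\rm opt}\simeq\mathbb E\,(1+t^2)/(8tn)$ for the uniform prior (compare~\cite{FMG}). This is the value quoted after Theorem~2.

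\subsection*{Lower bound in Theorem 2}

Put $W=[\psi_0]-[\psi_1]$. There are orthonormal vectors $\ket\pm$ such that, up to phases,
\begin{equation}\label{pm}
\ket{\psi_{0}}=\sqrt{s_+}\ket++\sqrt{s_-}\ket-,\quad\ket{\psi_{1}}=\sqrt{s_-}\ket++\sqrt{s_+}\ket-,\quad s_\pm=\frac{1\pm t}2,\quad W=t([+]-[-]).
\end{equation}
If $D$ is the random effect selected by an LM, then $2R=\mathbb E\,(t-\tr DW)$. By linearity we may assume that each $D_\mu$ is a projector. Ranks $0$ and $d$ contribute zero to $\mathbb E\,\tr DW$. As $\tr W=0$, some projector of rank one does at least as well. We therefore assume that the rank $\nu$ of $D$ satisfies $1\le\nu\le d-1$.

For a given $D$, define on ${\rm Sym}^p\otimes{\rm Sym}^q$ the commuting operators
\[
\hat x=\sum_{i\in A}D_i,\quad\hat y=\sum_{l\in C}D_l,\quad X=\hat x-\frac p2,\quad Y=\hat y-\frac q2,\quad G=aX-bY,\quad S=aX+bY .
\]
The symmetrizer of $p+1$ systems gives $d_p\int d\psi\,\bra\psi D\ket\psi[\psi]^{\otimes p}=a(\nu+\hat x)$. With $s=\tr D([\psi_0]+[\psi_1])-1$, it follows that, for fixed $D$,
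\begin{equation}\label{symbols}
d_pd_q\,\mathbb E\{\tr(DW)[\Psi]\}=G+\delta\left(\tfrac d2-\nu\right),\qquad
d_pd_q\,\mathbb E\{s\,[\Psi]\}=S+\epsilon\left(\nu-\tfrac d2\right).
\end{equation}
For an operator $F$ that may depend on $D$, let $\mean F=\sum_\mu\tr[L_\mu F(D_\mu)]/(d_pd_q)$. This functional is positive and normalized. It equals $\mathbb E\bra\Psi F\ket\Psi$ if $F$ does not depend on $D$. From~(\ref{symbols}),
\begin{equation}\label{bias}
\mathbb E\,t-2R=\mean{G+\delta(d/2-\nu)}\le\mean G+\frac{d-2}2\,\delta .
\end{equation}

\emph{An operator inequality.} We claim that
\begin{equation}\label{Tineq}
ab\,T\le ab\left[\hat x\hat y+(p-\hat x)(q-\hat y)\right]+a^2\hat x(p-\hat x+1)+b^2\hat y(q-\hat y+1).
\end{equation}
With $D^\perp=\id-D$, split $T=T_0+T_++T_+^\dagger$, where
\[
T_0=\sum_{i,l}(i\,l)(D_iD_l+D_i^\perp D_l^\perp),\qquad T_+=\sum_{i,l}D_iD_l^\perp(i\,l)D_i^\perp D_l .
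\]
Each swap in $T_0$ commutes with the projector beside it, so $T_0\le\hat x\hat y+(p-\hat x)(q-\hat y)$. The operator $T_+$ maps the joint eigenspace $(x-1,y)$ of $(\hat x,\hat y)$ to the eigenspace $(x,y-1)$. For $\xi$ in the first and $\xi'$ in the second, the Schwarz inequality gives
\begin{align*}
2ab\,|\bra{\xi'}T_+\ket\xi|&\le2ab\sqrt{x(q-y+1)}\,\sqrt{(p-x+1)y}\;\|\xi'\|\,\|\xi\|\\
&\le a^2x(p-x+1)\|\xi'\|^2+b^2y(q-y+1)\|\xi\|^2 .
\end{align*}
Summing over the eigenspaces proves~(\ref{Tineq}).

In terms of $X$ and $Y$, Eq.~(\ref{Tineq}) reads $G^2\le Z+a^2X+b^2Y$. Since $a^2X+b^2Y=ab(X+Y)-\delta G$, we obtain
\[
(G+\delta/2)^2\le Z+ab(X+Y)+\delta^2/4 .
\]
The operators $Z$ and $X+Y$ commute. We use the operator monotonicity of the square root, and then bound the square root on the right by its tangent at $Z$. The result is
\begin{equation}\label{Gineq}
G\le\sqrt Z-\frac\delta4+\frac\Lambda{4\sqrt Z},\qquad
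\Lambda=2ab(X+Y)-\delta\sqrt Z+\frac{\delta^2}2=\epsilon S+\delta(G-\sqrt Z)+\frac{\delta^2}2 .
\end{equation}
Here $\Lambda$ commutes with $Z$, and $\|\Lambda\|=O(\epsilon)$.

\emph{The remainder is negligible.} For the lower bound it suffices to consider sequences of machines with $R\to0$. By~(\ref{Gineq}) and $Z\ge\epsilon/4$, the bounded operator $\sqrt Z-G$ is at least $-O(\sqrt\epsilon)$. Its mean tends to zero by~(\ref{sqrtZ}) and the equality in~(\ref{bias}). Hence $\mean{(\sqrt Z-G)^2}\to0$.

Next let $\ell=\|D^\perp\ket+\|^2+\|D\ket-\|^2$. By~(\ref{pm}), $2R=\mathbb E(t\ell)$ and $|s|\le\ell+2\sqrt\ell$. Since $t>0$ almost surely, $\ell\to0$ in probability, and so $\mathbb E\,s^2\to0$. Apply Kadison's inequality to the positive unital map $f\mapsto d_pd_q\mathbb E\{f[\Psi]\}$ in~(\ref{symbols}). This gives $\mean{S^2}\le\mathbb E\,s^2+O(\epsilon)\to0$.

It follows that $\mean{\Lambda^2}=o(\epsilon^2)$, and therefore $\mean{|\Lambda|^3}=o(\epsilon^3)$. H\"older's inequality for the commuting operators $Z$ and $\Lambda$, together with~(\ref{negZ}), yields
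\[
|\mean{\Lambda Z^{-1/2}}|\le\mean{Z^{-3/4}}^{2/3}\mean{|\Lambda|^3}^{1/3}=o(\epsilon).
\]
Combining~(\ref{sqrtZ}), (\ref{bias}) and~(\ref{Gineq}), we conclude that
\[
2R\ge\kappa_d\,\epsilon+\frac\delta4-\frac{d-2}2\,\delta-o(\epsilon).
\]
Replacing $a$ and $b$ by $1/p$ and $1/q$ changes this by $O(\epsilon^2)$, so the lower bound in~(\ref{unbal}) follows.

\subsection*{Upper bound in Theorem 2}

We use a two-stage scheme, as in~\cite{GM}. The second stage adapts Matsumoto's construction of commuting observables for pure-state models~\cite{Matsumoto}.

First let $(p,q)=m(p_0,q_0)$, with fixed integers $p_0\ge q_0\ge1$ and $m\to\infty$. The TS then consists of $m$ identical blocks in a pure state $\Phi$. Fix $\theta\in(0,1)$. Use $\lceil\theta m\rceil$ blocks to estimate each of the two states, applying to its $N$ available copies the covariant POVM $\{d_N[\chi]^{\otimes N}d\chi\}$. The infidelity has a Beta$(d-1,N+1)$ distribution, so the trace-distance errors are $O(m^{-1/2})$ in every $L^s$ norm with $s<\infty$, uniformly in the states. A tilde marks objects computed from these estimates.

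Complete $\ket{\tilde+}$ to an orthonormal eigenbasis of $\tilde W$, and let $f$ run over the other $d-1$ basis vectors. On one block define
\[
O_f=\frac1{p_0}\sum_{i\in A}\ket{\tilde+}\bra f_i-\frac1{q_0}\sum_{l\in C}\ket{\tilde+}\bra f_l,\qquad
\xi_f=O_f\tilde\Phi,\quad\zeta_f=O_f^\dagger\tilde\Phi .
\]
The mean of $O_f$ is $\bra fW\ket{\tilde+}$ in the state $\Phi$, and zero in the state $\tilde\Phi$. Thus $\xi_f$ and $\zeta_f$ are orthogonal to $\tilde\Phi$. Adding the variances of the single systems and using~(\ref{pm}), we find
\begin{align*}
f=\tilde-:&\quad\|\xi_f\|^2=\frac{\tilde s_-^2}{p_0}+\frac{\tilde s_+^2}{q_0}\ \ge\ \|\zeta_f\|^2=\frac{\tilde s_+^2}{p_0}+\frac{\tilde s_-^2}{q_0},\\
f\in\ker\tilde W:&\quad\xi_f=0,\qquad\|\zeta_f\|^2=\frac{\tilde s_+}{p_0}+\frac{\tilde s_-}{q_0}.
\end{align*}
For $f\in\ker\tilde W$, every term of $\zeta_f$ has one system in the state $f$ and all others in the plane of $\ket{\tilde\pm}$. Hence vectors with different labels $f$ are orthogonal.

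Enlarge the Hilbert space of a block by one dimension for each $f$. Add a multiple of the new basis vector to the shorter of $\xi_f$ and $\zeta_f$, so that both have squared norm $c_f=\max\{\|\xi_f\|^2,\|\zeta_f\|^2\}$. After this change, the vectors $\tilde\Phi$, $\xi_f+\zeta_f$ and $i(\xi_f-\zeta_f)$ have real inner products. Their real span thus has an orthonormal basis $e_1,\dots,e_h$, with $h\le2d-1$, which we rotate so that $\langle e_i|\tilde\Phi\rangle=h^{-1/2}$ for all $i$. Note that $\langle e_i|\zeta_f\rangle=\overline{\langle e_i|\xi_f\rangle}$. The commuting normal operators
\[
O'_f=\sqrt h\,\sum_i\langle e_i|\xi_f\rangle\,[e_i]
\]
are uniformly bounded, and satisfy $O'_f\tilde\Phi=\xi_f$ and $O_f'^\dagger\tilde\Phi=\zeta_f$. Their joint measurement defines a POVM on the original block.

The compression of $O'_f-O_f$ to the original space annihilates $\tilde\Phi$, and so does its adjoint. In the true state, the outcome of $O'_f$ therefore has mean $\bra fW\ket{\tilde+}+O(\|[\Phi]-[\tilde\Phi]\|^2)$. Its variance is $c_f+O(\|[\Phi]-[\tilde\Phi]\|)$. Let $\hat w_f$ be the average of these outcomes over the remaining blocks, and put
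\[
\hat W=\tilde W+\sum_f\left(\hat w_f\ket f\bra{\tilde+}+{\rm h.c.}\right),\qquad\Xi=\hat W-W .
\]
Then $\|\Xi\|=O(m^{-1/2})$ in $L^4$, uniformly in the states. For fixed states, the mean of $|\bra f\Xi\ket{\tilde+}|^2$ is $c_f/[(1-\theta)m]+o(1/m)$, with $c_f$ evaluated at the true $t$.

The machine takes $D=[\chi]$, where $\chi$ is a top eigenvector of $\hat W$. If $\vartheta$ is the angle between $\chi$ and $\ket+$, then
\[
t\sin^2\vartheta\le t-\tr DW\le\tr\Xi([\chi]-[+])\le2\|\Xi\|\sin\vartheta .
\]
Hence $t-\tr DW\le4\|\Xi\|^2/t$. For fixed $t>0$, perturbation theory for the simple eigenvalue $t$ gives
\[
t-\tr DW=\frac{|\bra-\Xi\ket+|^2}{2t}+\frac{\|(\id-[+]-[-])\,\Xi\ket+\|^2}t+O_t(\|\Xi\|^3).
\]
Replacing the spectral projectors of $W$ by those of $\tilde W$ on the right costs $O_t(\|\Xi\|^2\|\tilde W-W\|)$. Both error terms have mean $O_t(m^{-3/2})$. The mean of $t-\tr DW$ is therefore
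\[
\frac1{1-\theta}\left[\frac{4d-7+t^2}{8t}\left(\frac1p+\frac1q\right)-\frac{2d-5}4\left(\frac1q-\frac1p\right)\right]+o(1/m).
\]
It is also $O(1/(mt))$ uniformly, so we may average over $t$ by dominated convergence. By~(\ref{tmom}), $\mathbb E\,(4d-7+t^2)/(8t)=\kappa_d$. Letting $\theta\to0$ after $m\to\infty$ proves the upper bound in~(\ref{unbal}) for a fixed rational ratio.

For a general sequence, pass to a subsequence along which $q/p$ converges in $[0,1]$. By discarding copies, we can reach a fixed positive rational ratio arbitrarily close to the limit, while losing an arbitrarily small fraction of the $q$ copies in $C$. The leading term of~(\ref{unbal}), multiplied by $q$, is a continuous function of $q/p\in[0,1]$. This completes the proof of Theorem~2. \hfill$\square$

\subsection*{Proof of Theorem 3}

Now $H=H_{p,q}=\mathbb E\,\rho_0^{\otimes p}\otimes(\rho_0-\rho_1)_B\otimes\rho_1^{\otimes q}$. The PPT measurements form a compact set, so a strict gap follows once we show that none of them satisfies $\tr(MH)=\|H\|_1$. This equality forces $E_1$ to vanish on the positive eigenspace of $H$, and to act as the identity on the negative one.

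For a unit vector $\chi$ let $\gamma_l=\mathbb E\bra\chi\rho_0\ket\chi^l$, which does not depend on $\chi$. The variable $\bra\chi\rho_0\ket\chi$ is almost surely positive and is not constant. By the Schwarz inequality, $\gamma_{l+1}/\gamma_l$ is strictly increasing in $l\ge0$.

\emph{Case $p>q\ge0$.} Put $N=p+q$. The representation ${\rm Sym}^{N+1}$ occurs once in $(\mathbb C^d)^{\otimes(N+1)}$, so $H$ acts on it as a scalar. Evaluating on $\chi^{\otimes(N+1)}$ shows that this scalar is $\gamma_{p+1}\gamma_q-\gamma_p\gamma_{q+1}>0$. An optimal $E_1$ thus has zero expectation in every $\chi^{\otimes(N+1)}$.

If $E_1^{T_B}\ge0$, it follows that $E_1^{T_B}$ annihilates every $\chi^{\otimes N}\otimes\bar\chi$. These vectors span ${\rm Sym}^N\otimes\mathbb C^d$, because distinct monomials in $\chi$ and $\bar\chi$ are linearly independent. Let $\Pi$ project on this space. Then $\tr(E_1\Pi)=\tr(E_1^{T_B}\Pi)=0$, so the range of $\Pi$ is orthogonal to the negative eigenspace of $H$. It also contains ${\rm Sym}^{N+1}$, whence $\tr(\Pi H)>0$. This contradicts ${\rm tr}_BH=0$.

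\emph{Case $p=q=n$.} If a projector on the TS commutes with $H$, then an optimal PPT measurement compresses to a PPT measurement that is optimal for the corresponding block of $H$. It suffices to exhibit one block for which this is impossible.

Consider the block $\mathscr H\otimes\mathbb C^d$. The invariant operators on ${\rm Sym}^n\otimes\mathbb C^d$ are spanned by $\id$ and $\id_{AB}$. On this block, therefore, $\sigma_0=\beta\id+\beta'\id_{AB}$ and $\sigma_1=\beta\id+\beta'\id_{BC}$. If $\beta'$ were zero, we would have $\gamma_{n+1}/\gamma_n=1/d=\gamma_1/\gamma_0$, which is false. So $H$ restricts to a nonzero multiple of $K$. For $d\ge3$ all $\eta_k<1$, and~(\ref{ppt}) excludes a PPT optimum.

For $d=2$, $r<1$ and $n\ge2$, project two qubits of $C$ on the singlet. The state $\rho_1^{\otimes2}$ acts on the singlet as the constant $(1-r^2)/4$. The projector thus commutes with $H$, and the block is a positive multiple of $H_{n,n-2}$. The first case excludes a PPT optimum.

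In the remaining cases $d=2$, and $r=1$ or $n=1$. Then $H$ is supported on $\mathscr H\otimes\mathbb C^d$, where it is a multiple of $K$, and all $\eta_k=1$. The saturation of~(\ref{ppt}) shows that an LM attains $\|H\|_1$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{BH} J.~A. Bergou and M. Hillery, Phys. Rev. Lett. \textbf{94}, 160501 (2005).
\bibitem{HHH} A. Hayashi, M. Horibe and T. Hashimoto, \emph{Quantum pure-state identification}, Phys. Rev. A \textbf{72}, 052306 (2005).
\bibitem{SBCM} G. Sent\'{\i}s, E. Bagan, J. Calsamiglia and R. Mu\~noz-Tapia, \emph{Multi-copy programmable discrimination of general qubit states}, arXiv:1007.5497.
\bibitem{AH} D. Akimoto and M. Hayashi, arXiv:1102.2555.
\bibitem{FMG} M. Fanizza, A. Mari and V. Giovannetti, \emph{Optimal universal learning machines for quantum state discrimination}, arXiv:1805.03477.
\bibitem{SCMB} G. Sent\'{\i}s, J. Calsamiglia, R. Mu\~noz-Tapia and E. Bagan, \emph{Robust optimal quantum learning without quantum memory}, arXiv:1208.0663; Sci. Rep. \textbf{2}, 708 (2012).
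\bibitem{GK} M. Gu\c{t}\u{a} and W. Kot{\l}owski, \emph{Quantum learning: optimal classification of qubit states}, arXiv:1004.2468.
\bibitem{SGA} G. Sent\'{\i}s, M. Gu\c{t}\u{a} and G. Adesso, \emph{Quantum learning of coherent states}, EPJ Quantum Technol. \textbf{2}, 17 (2015).
\bibitem{MSW} A. Monr\`as, G. Sent\'{\i}s and P. Wittek, \emph{Inductive supervised quantum learning}, Phys. Rev. Lett. \textbf{118}, 190503 (2017).
\bibitem{review} M. Fanizza, M. Skotiniotis, J. Calsamiglia, R. Mu\~noz-Tapia and G. Sent\'{\i}s, \emph{Universal algorithms for quantum data learning}, arXiv:2210.11850.
\bibitem{ALL} A. Anshu, Z. Landau and Y. Liu, \emph{Distributed quantum inner product estimation}, Proc. STOC (2022).
\bibitem{LTHC} Z. Li, E. Theil, A.~W. Harrow and I. Chuang, \emph{An exponential sample-complexity advantage for coherent quantum inference}, arXiv:2605.21457.
\bibitem{An} Z. An, \emph{Exponential advantage of quantum over classical references in leakage detection}, arXiv:2609.36541.
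\bibitem{FH} W. Fulton and J. Harris, \emph{Representation Theory: A First Course} (Springer, 1991).
\bibitem{hiding} D.~P. DiVincenzo, D.~W. Leung and B.~M. Terhal, IEEE Trans. Inf. Theory \textbf{48}, 580 (2002); T. Eggeling and R.~F. Werner, Phys. Rev. Lett. \textbf{89}, 097905 (2002).
\bibitem{Edmonds} A.~R. Edmonds, \emph{Angular Momentum in Quantum Mechanics} (Princeton University Press, 1960).
\bibitem{GM} R.~D. Gill and S. Massar, Phys. Rev. A \textbf{61}, 042312 (2000).
\bibitem{Matsumoto} K. Matsumoto, J. Phys. A \textbf{35}, 3111 (2002).
\end{thebibliography}

\end{document}
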